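# Factoring Out the Loss: Tight Worst-Case Pseudo Dimension Bounds for Proper Learning with Any Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Haussler's decision theoretic PAC model, a monotone loss can be factored out of the analysis, leaving sample size bounds that depend on the pseudo dimension of the hypothesis space. We determine how far this principle extends. Let $l$ be any bounded loss on a decision space in $\Re^k$, with $k$ fixed, and require the learner to output a member of the hypothesis space. We show that the minimax excess error from $m\ge d$ examples, at fixed confidence and in the worst case over spaces of pseudo dimension at most $d$, is of order $\sqrt{d/m}\,\Gamma(m/d)$. Here $\Gamma$ is an explicit measure of how well $l$ is approximated by step functions, and the constants depend only on $k$. We also obtain the tight dependence on the confidence.

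As applications, we characterize the losses for which finite pseudo dimension guarantees learnability, and those for which it guarantees sample size $O(1/\epsilon^2)$. We construct two losses whose worst-case metric entropies have the same order but whose sample complexities do not. We also show that monotonicity in each coordinate no longer suffices when $k\ge2$.

## 1 Introduction

Uniform convergence bounds concern the class $l_{\mathcal H}$ of functions $(x,y)\mapsto l(y,h(x))$, while what one usually knows is the complexity of the hypothesis space $\mathcal H$. Haussler [7, Lemma 5 and Theorem 7] connected the two for real decisions. If each function $l(y,\cdot)$ is strictly monotone, then $l_{\mathcal H}$ and $\mathcal H$ have the same pseudo dimension, so the loss enters the sample size bound only through its range. This leaves three questions.

1. Monotonicity is not necessary. For exactly which losses does finite pseudo dimension of $\mathcal H$ guarantee learnability?
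2. When the loss cannot be factored out, how many extra examples does it cost?
3. What happens when a decision is a vector, as it is for a net with several outputs?

We answer all three, for bounded losses and a fixed number of outputs, by constructing a worst possible hypothesis space for each loss.

### 1.1 The framework

The learner receives $m$ independent examples from an unknown distribution $P$ on $X\times Y$. It must choose a hypothesis from a known space $\mathcal H$ of functions from $X$ into a decision space $A\subset\Re^k$. The error of $h$ is $\mathbf{er}_P(h)=\mathbf E\,l(y,h(x))$, and its *excess error* is $\mathbf{er}_P(h)-\inf_{h'\in\mathcal H}\mathbf{er}_P(h')$. The goal is excess error at most $\epsilon$ with probability at least $1-\delta$, for every $P$. This is the basic learning problem of [7] with the regret functions $L_\epsilon$.

Real functions *shatter* the points $z_1,\dots,z_d$ if, for some thresholds $r_i$, the tests $f(z_i)>r_i$ have all $2^d$ outcomes. The *pseudo dimension* is the supremum of such $d$. We write $\dim(\mathcal H)$ for the pseudo dimension of the functions $(x,i)\mapsto h(x)_i$ on $X\times\{1,\dots,k\}$. It lies between the maximum and the sum of the pseudo dimensions of the $k$ coordinates.

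### 1.2 Summary and discussion of the results

Theorem 1 states that, in the worst case over $\dim(\mathcal H)\le d$, the best achievable excess error has order
$$\sqrt{\frac dm}\;\Gamma\!\left(\frac md\right)+M\sqrt{\frac{\ln(1/\delta)}m}\qquad(m\ge d,\ \ e^{-m}\le\delta\le1/16),$$
where
$$\Gamma(t)=\sup_\mu\sum_{1\le n\le t}\frac{e_n(\mu)}{\sqrt n}.$$
Here $M$ is the range of the loss as the decision varies, and $\mu$ runs over finitely supported distributions on $Y\times A$. The number $e_n(\mu)$ is the $L^2(\mu)$ error of the best approximation to the loss by step functions of the decision with $2^{n-1}$ steps per axis. No continuity or variation condition is imposed on the loss. Minimizing empirical error attains the bound.

The position of the supremum matters. Chaining with worst-case covering numbers in effect puts it inside the sum, and section 5.2 shows that this can give the wrong order.

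The theorem also has consequences for familiar losses. Suppose a class is predicted at random from the softmax probabilities of scores in $[-B,B]$, and the loss is the probability of a mistake. For small $\epsilon$ and fixed confidence, the worst-case sample complexity has order $d/\epsilon^2$ with two classes. With any fixed larger number of classes it has order $d\log B/\epsilon^2$, for $B\ge2$.

Our lower bounds concern learners that output a member of $\mathcal H$, as in [7]. Some such restriction is needed: if $Y$ has one element, an unrestricted learner needs no examples.

### 1.3 Methods and earlier work

The closest earlier results give sufficient conditions on the loss. Besides Haussler's theorem for monotone losses, these include the covering bounds of Nolan and Pollard [13] for compositions with functions of bounded variation. Giné and Nickl [6, section 3.6] treat translates and dilates of a function of finite $p$-variation. The logarithmic factors in Haussler's bounds were sharpened by Li, Long and Srinivasan [9]. For Lipschitz losses one has contraction inequalities [8, 12, 5]. Raman, Subedi and Tewari [14] characterize the learnable multi-output classes for certain families of losses. We know of no earlier bound in terms of pseudo dimension that is tight for each loss.

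Our upper bound is a chaining argument adapted to the law of the maximizing hypothesis. The idea of fixing this law goes back to Fernique, and Liu [10] used it to obtain sharp rate-distortion bounds for Gaussian processes.

The lower bound is the main part of the paper. It is guided by the sharpness of entropy bounds for stationary processes and random Fourier series [4, 11], which suggests that the worst hypothesis space should consist of translates. We compose translates with a random increasing map, so that separated translates become orthogonal at each scale, and then hide a perturbation of the distribution at every scale. The Erdős–Szekeres theorem [3] reduces vector decisions to monotone sequences. The testing inequalities and the second moment method we use are standard [16].

### 1.4 Organization of the paper

Section 2 defines $\Gamma$ and states the main theorem. The upper bound is proved in section 3 and the lower bound in section 4. Section 5 contains the applications. One technical lemma is proved in the appendix.

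### 1.5 Notational conventions

Subtracting a function of $y$ from the loss changes no excess error. We therefore assume that $\inf_a l(y,a)=0$ for every $y$, and put $M=\sup l$, with $0<M<\infty$. For the upper bound we make the usual measurability (permissibility) assumptions of [7]. The hard hypothesis spaces are countable.

The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. The relation $\asymp$ means equality up to such factors. We write $\log$ for the logarithm to base 2. A sequence in $\Re^k$ is *monotone* if each coordinate is nondecreasing or nonincreasing along it.

## 2 Approximating a loss by step functions

**Definition 1** A *$K$-grid* is a partition of $\Re^k$ obtained by dividing each axis into at most $K$ intervals, single points being allowed. A function $s:Y\times A\to[0,M]$ is a *$K$-step function* if each $s(y,\cdot)$ is constant on the cells of some $K$-grid, which may depend on $y$. For a finitely supported distribution $\mu$ on $Y\times A$, an integer $n\ge1$ and a real $t\ge1$, let
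$$e_n(\mu)=\min\{\|l-s\|_{L^2(\mu)}: s\text{ is a }2^{n-1}\text{-step function}\},$$
$$e_n^*=\sup_\mu e_n(\mu),\qquad \Gamma(t)=\sup_\mu\sum_{1\le n\le t}\frac{e_n(\mu)}{\sqrt n}.$$

Throughout, $J=\lfloor\log t\rfloor$. Since $e_n(\mu)$ is nonincreasing in $n$,
$$\sum_{n\le t}\frac{e_n(\mu)}{\sqrt n}\le\sum_{j=0}^J2^{j/2}e_{2^j}(\mu)\le2\sum_{n\le t}\frac{e_n(\mu)}{\sqrt n}.\tag{1}$$
We also have
$$\Gamma(t)\ge\Gamma(1)=M/2,\qquad e_n^*\le\Gamma(t)/\sqrt n\quad(n\le t).\tag{2}$$

**Lemma 1** *Let $a_1,a_1',\dots,a_N,a_N'$ be a monotone sequence in $A$ with $N\ge k2^n$. If for some $y$ we have $|l(y,a_i)-l(y,a_i')|\ge W$ for all $i$, then $e_n^*\ge W/3$.*

Proof. Fix the outcome $y$ and give each term of the sequence mass $1/(2N)$. A monotone sequence changes cell in a $2^{n-1}$-grid fewer than $k2^{n-1}$ times, so at least half of the pairs $a_i,a_i'$ lie within a cell. On each such pair the mean squared error is at least $W^2/4$. Hence $(e_n^*)^2\ge W^2/8$. □

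**Definition 2** Let $\epsilon_L(d,m,\delta)$ be the infimum of those $\epsilon$ with the following property. For every $X$ and every $\mathcal H$ with $\dim(\mathcal H)\le d$, some learning function from samples of size $m$ into $\mathcal H$ has excess error at most $\epsilon$ with probability at least $1-\delta$, for all $P$. Define $\epsilon_U(d,m,\delta)$ in the same way, requiring instead that the empirical errors of all $h\in\mathcal H$ be simultaneously within $\epsilon$ of their true errors.

**Theorem 1** *Let $l$ be a bounded loss on $Y\times A$, where $A\subset\Re^k$, normalized as in section 1.5. Let $m\ge d\ge1$ and $e^{-m}\le\delta\le1/16$, and put*
$$\Lambda=\sqrt{\frac dm}\;\Gamma\!\left(\frac md\right)+M\sqrt{\frac{\ln(1/\delta)}m}.$$
*Then*
$$c\Lambda\le\epsilon_L(d,m,\delta)\le2\epsilon_U(d,m,\delta)\le C\Lambda .$$
*The lower bound holds, even for randomized learners, on a single countable hypothesis space that depends only on $l$ and $d$.*

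The middle inequality follows by minimizing empirical error to arbitrary accuracy. We prove the other two in turn, writing $t=m/d$.

## 3 Uniformly good estimates of the error

We use Pollard's packing bound in the form given in [7, Theorem 5]. If a class of functions into $[0,1]$ has pseudo dimension at most $d$, and $0<\epsilon\le1$, then a subset with pairwise $L^1(P)$ distances greater than $\epsilon$ has size at most $2\left(\frac{2e}\epsilon\ln\frac{2e}\epsilon\right)^d$.

Fix examples $(x_1,y_1),\dots,(x_m,y_m)$ and a space $\mathcal H$ with $\dim(\mathcal H)\le d$. Let $|\cdot|$ be the Euclidean norm on $\Re^m$.

**Lemma 2** *If $s$ is a $K$-step function and $0<\eta\le1$, then the vectors $(s(y_i,h(x_i)))_{i\le m}$, $h\in\mathcal H$, can be covered by at most $2(2ekK/\eta^2)^{2d}$ balls of radius $M\eta\sqrt m$.*

Proof. The grid cell containing $h(x_i)$ is determined by $kK$ tests of the form $h(x_i)_j>r$ or $h(x_i)_j\ge r$. Regard each $h$ as a binary function on these $mkK$ tests. This binary class has pseudo dimension at most $d$. Indeed, shattering involves only finitely many hypotheses, so a weak inequality can be made strict by lowering its threshold slightly.

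Apply the packing bound with the uniform measure on the tests and $\epsilon=\eta^2/(kK)$. A maximal separated subfamily has at most the stated size, and every $h$ agrees with one of its members on all but $\eta^2m$ tests. The two corresponding vectors differ in at most $\eta^2m$ coordinates. □

Proof of the upper bound in Theorem 1. Let $\sigma$ be uniform on $\{-1,1\}^m$. Let $h_\sigma\in\mathcal H$ depend on $\sigma$ in any way, and put $v=(l(y_i,h_\sigma(x_i)))_{i\le m}$. Let $\mu$ be the law of $(y_i,h_\sigma(x_i))$ when $i$ is uniform and independent of $\sigma$. For a random vector $Z$ write $\|Z\|=(\mathbf E|Z|^2/m)^{1/2}$.

For $0\le j\le J$ choose a step function $s_j$ attaining $e_{2^j}(\mu)$. Let $v_j$ be the center nearest to $(s_j(y_i,h_\sigma(x_i)))_i$ in the cover of Lemma 2 with $\eta=2^{-j}$. Since $s_0$ depends only on $y$, we may take $v_0$ to be constant. Then $v_j$ takes at most $\exp(Cd2^j)$ values, and
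$$\|v-v_j\|\le\rho_j:=e_{2^j}(\mu)+M2^{-j}.$$

If $Z$ takes at most $N$ values $z$, then Cauchy–Schwarz and Hoeffding's inequality give
$$\mathbf E\langle\sigma,Z\rangle\le\Big(\mathbf E\max_{z\ne0}\frac{\langle\sigma,z\rangle^2}{|z|^2}\Big)^{1/2}(\mathbf E|Z|^2)^{1/2}\le C\sqrt{m\ln(2N)}\,\|Z\|.$$
Apply this to each $v_j-v_{j-1}$. Using $t<2^{J+1}$, (1) and (2), we get
$$\frac{\mathbf E\langle\sigma,v\rangle}m\le\rho_J+C\sum_{j=1}^J\sqrt{\frac{2^j}t}(\rho_j+\rho_{j-1})\le\frac C{\sqrt t}\sum_{j=0}^J2^{j/2}\rho_j\le\frac{C\,\Gamma(t)}{\sqrt t}.$$

As $h_\sigma$ was arbitrary, this bounds the Rademacher average of $l_{\mathcal H}$ on every sample. By symmetrization, the largest deviation of empirical from true error in either direction has expectation at most $C\Gamma(t)/\sqrt t$. By the bounded differences inequality, each of the two one-sided deviations exceeds its expectation by more than $M\sqrt{\ln(2/\delta)/(2m)}$ with probability at most $\delta/2$. □

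## 4 Hypothesis spaces that are hard to learn

**Definition 3** A *monotone family* is a family of functions $h_\theta:X_0\to A$, indexed by a linearly ordered set, such that $(h_\theta(x))_\theta$ is monotone for every $x$. Its *$d$-th power* is the hypothesis space on $d$ disjoint copies of $X_0$ in which an index is chosen separately for each copy.

A test $h_\theta(x)_i>r$ divides the indices into an initial and a final segment. Two tests on the same copy therefore have at most three joint outcomes. Hence a $d$-th power has dimension at most $d$.

### 4.1 The case of two decisions

We begin with the classical lower bound for classification (see e.g. [1, chapter 5]), adapted to our setting.

**Lemma 3** *There is a monotone family of two functions, depending only on $l$, with the following property. For $m,d,\delta$ as in Theorem 1 and any learner for its $d$-th power, there is a distribution under which the excess error is at least $cM\sqrt{\max\{d,\ln(1/\delta)\}/m}$ with probability greater than $\delta$.*

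Proof. Choose $y,a,a'$ with $w=l(y,a')-l(y,a)\ge M/2$. The outcome will always be $y$. For $\theta,x\in\{0,1\}$ let $h_\theta(x)=a$ if $x=\theta$, and $h_\theta(x)=a'$ otherwise. Let $P_\theta$ give $x=\theta$ probability $(1+\gamma)/2$, where $\gamma\le1/2$. The wrong index has excess error $w\gamma$. The Kullback–Leibler divergence between $P_0$ and $P_1$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

First give the $d$ copies equal mass and independent uniform indices, with $\gamma=\frac14\sqrt{d/m}$. Changing one index changes the law of the sample by divergence at most $3/16$, and so by total variation less than $1/3$. The fraction of indices that the learner gets wrong thus has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$.

Next use one copy only, with $\gamma^2=\ln(1/\delta)/(12m)$. By the Bretagnolle–Huber inequality [16, chapter 2], the two error probabilities of a test between laws at divergence $D$ sum to at least $e^{-D}/2$. So one of them is at least $\delta^{1/4}/4>\delta$. □

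### 4.2 The general case

We first arrange the oscillations of the loss along monotone sequences.

**Definition 4** A *probe* consists of a random variable $\zeta$ with finitely many values and, for each value, an outcome $y_\zeta$ and a monotone sequence $q_\zeta(u)\in A$. The sequence is indexed by $u\in\{0,1\}^L$ in lexicographic order. Let $u$ be uniform and independent of $\zeta$, and put $g(\zeta,u)=l(y_\zeta,q_\zeta(u))$. Let $\mathbf E_n$ denote conditional expectation given $\zeta$ and the first $n$ bits of $u$, and let
$$r_n=\|g-\mathbf E_ng\|_2 .$$

We may always increase $L$ by appending bits that $q_\zeta$ ignores.

**Lemma 4** *For every $t\ge1$ there is a probe with $\sum_{j=0}^J2^{j/2}r_{2^j}\ge c\,\Gamma(t)-CM$.*

The proof is given in the appendix. The next lemma contains the main construction.

**Lemma 5** *There is a constant $C_0$, depending only on $k$, for which the following holds. Let $t=m/d\ge1$ and suppose $\Gamma(t)\ge C_0M$. Then there is a finite monotone family on a finite domain such that any learner for its $d$-th power, given $m$ examples, has excess error at least $c\,\Gamma(t)/\sqrt t$ with probability at least $1/2$ under some distribution.*

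Proof. Write $\Gamma=\Gamma(t)$. Take the probe of Lemma 4, with $L>2^J$.

*Step 1: a bounded perturbation for each scale.* Define blocks of bit positions by $D_i=(2^i,2^{i+1}]$ for $0\le i<J$, and $D_J=(2^J,L]$. Let
$$\Delta_i=\mathbf E_{\max D_i}\,g-\mathbf E_{2^i}\,g .$$
Then $|\Delta_i|\le M$ and $r_{2^j}\le\sum_{i\ge j}\|\Delta_i\|_2$. Hence $\sum_i2^{i/2}\|\Delta_i\|_2\ge c\Gamma-CM$.

For $i\ge1$, call a prefix of length $2^i$ *bad* for $\zeta$ if $g(\zeta,\cdot)$ varies by more than $5\Gamma2^{-i/2}$ over its completions. Put $n=2^{i-1}$. If some $\zeta$ had $k2^n$ bad prefixes, Lemma 1 would give $e_n^*\ge\frac53\Gamma/\sqrt{2n}>\Gamma/\sqrt n$, contradicting (2). So the prefix of $u$ is bad with probability at most $k2^{-2^{i-1}}$.

Let $\Delta_i'$ equal $0$ when this prefix is bad and $\Delta_i$ otherwise, and put $w_i=\|\Delta_i'\|_2$. Then
$$|\Delta_i'|\le5\Gamma2^{-i/2},\qquad \mathbf E_{2^i}\Delta_i'=0,\qquad\mathbf E(\Delta_i'g)=w_i^2 .$$
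Also $w_i\ge\|\Delta_i\|_2-M\sqrt k\,2^{-2^{i-2}}$, so $\sum_{i=1}^J2^{i/2}w_i\ge c\Gamma-CM$.

Let $I$ consist of the odd or of the even numbers in $\{1,\dots,J\}$, whichever contribute more to this sum. There is a constant $0<\kappa\le1$, depending only on $k$, such that for all sufficiently large $C_0$,
$$\sum_{i\in I}2^{i/2}w_i\ge8\kappa\Gamma .$$
In particular $I$ is not empty. For $i\in I$ define
$$\lambda_i=\frac{2^i}t,\qquad\eta_i=\kappa\Gamma2^{-i/2}\lambda_i^{1/4},\qquad\psi_i=\frac{\kappa\sqrt{\lambda_i}}{40}\cdot\frac{\Delta_i'}{w_i+\eta_i}.$$
We have $|\psi_i|\le\lambda_i^{1/4}/8$ and $\sum_{i\in I}\lambda_i^{1/4}\le4$. Since $w_i^2/(w_i+\eta_i)\ge w_i-\eta_i$, it follows that
$$\sum_{i\in I}|\psi_i|\le\frac12,\qquad\mathbf E\psi_i^2\le\frac{\lambda_i}{1600},\qquad G:=\frac12\sum_{i\in I}\mathbf E(\psi_ig)\ge\frac{\kappa^2\Gamma}{20\sqrt t}.\tag{3}$$

*Step 2: a random increasing map.* Call a bit position *steered* if it is at most $2^{\max I}$ and lies in no $D_i$ with $i\in I$. For $i\in I$, let $b_i$ be the number of steered positions up to $2^i$. All of $D_{i-1}$ is steered, so $b_i\ge2^{i-1}$ and the $b_i$ are strictly increasing. Put $b=b_{\max I}$, $N=2^b$ and $N_i=N2^{-b_i}$.

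Identify $z\in\{0,\dots,N-1\}$ with its $b$ binary digits, most significant first. Define $\Phi(z)\in\{0,1\}^L$ from left to right. At a steered position, write the next digit of $z$. At any other position $n$, write $T(n,\pi)$, where $\pi$ is the string of digits of $z$ written so far. Here $T$ is a finite table of independent fair bits.

For every table, $\Phi$ is increasing. This is because $\Phi(z)$ and $\Phi(z')$ agree until the first differing digit of $z$ and $z'$ is written. If $z$ is uniform and independent of $T$, then $\Phi(z)$ is uniform on $\{0,1\}^L$.

*Step 3: the family.* An instance is a tuple $(\zeta,T,x,\tau)$, and its outcome is $y_\zeta$. Under the base distribution $P_*$ the four components are independent, $x$ is uniform on $\{-N,\dots,N-1\}$, and $\tau$ is a fair bit. For $\theta\in\{0,\dots,N-1\}$ let
$$z_\theta=\begin{cases}x+\theta&\text{if }\tau=0,\\ x+N-1-\theta&\text{if }\tau=1,\end{cases}\qquad u_\theta=\begin{cases}0^L&\text{if }z_\theta<0,\\ \Phi(z_\theta)&\text{if }0\le z_\theta<N,\\ 1^L&\text{if }z_\theta\ge N.\end{cases}$$
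The functions $h_\theta=q_\zeta(u_\theta)$ form a monotone family. The loss of $h_\theta$ is $g_\theta=g(\zeta,u_\theta)$.

Say that $z_\theta$ is *inside* if $0\le z_\theta<N$. Each inside value has probability $1/(2N)$, and $\mathbf{Pr}(z_\theta<0)=(N+1)/(4N)$. Thus all the $h_\theta$ have the same error $\beta$ under $P_*$. Moreover $z_\theta$ is inside with probability $1/2$, and given this event $(\zeta,u_\theta)$ has the law of $(\zeta,u)$.

Let $\psi_{i,\theta}=\psi_i(\zeta,u_\theta)$ when $z_\theta$ is inside, and $\psi_{i,\theta}=0$ otherwise. We claim that in $L^2(P_*)$:

- (a) $\psi_{i,\theta}$ is orthogonal to the constants, and to $\psi_{j,\theta'}$ for all $j<i$ and all $\theta'$.
- (b) $\psi_{i,\theta}$ is orthogonal to $g_{\theta'}$ and to $\psi_{i,\theta'}$ whenever $|\theta-\theta'|\ge N_i$.

To see this, fix $\zeta,x,\tau$ with $z_\theta$ inside, and let $\pi$ be the first $b_i$ digits of $z_\theta$. Fix also all entries of $T$ except $T(n,\pi)$, $n\in D_i$. The free entries are the bits of $u_\theta$ in $D_i$, and the earlier bits of $u_\theta$ are now fixed. So $\psi_{i,\theta}$ has conditional mean zero.

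For $j<i$, the function $\psi_{j,\theta'}$ does not involve the free entries, which gives (a). If $|\theta-\theta'|\ge N_i$, then $|z_\theta-z_{\theta'}|\ge N_i$, so $z_{\theta'}$ is not inside or does not begin with $\pi$. Then $u_{\theta'}$ does not involve the free entries either, which gives (b).

*Step 4: the distributions.* By (3) and (a), the function $1-\sum_{i\in I}\psi_{i,\theta}$ is a probability density with respect to $P_*$. Call the resulting distribution $P_\theta$. By (3) and (b),
$$\mathbf{er}_{P_\theta}(h_\theta)=\beta-G,\qquad\mathbf{er}_{P_\theta}(h_{\theta'})\ge\beta-M\sum_{i\in I}\sqrt{\lambda_i}\;\mathbf 1\{|\theta-\theta'|<N_i\}.$$

Now choose $\theta^1,\dots,\theta^d$ independently and uniformly. Generate each example by choosing a copy $s$ uniformly and drawing from $P_{\theta^s}$ on that copy. If the learner outputs the indices $\hat\theta^1,\dots,\hat\theta^d$, its excess error is at least $G-Z$, where
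$$Z=\frac Md\sum_{s=1}^d\sum_{j\in I}\sqrt{\lambda_j}\;\mathbf 1\{|\hat\theta^s-\theta^s|<N_j\}.$$

*Step 5: the learner rarely comes close.* Fix $s$, the indices of the other copies, and $j\in I$. Let $Q_\theta$ be the law of the sample when $\theta^s=\theta$. Let $Q$ be its law when $P_*$ is used on copy $s$.

Suppose $|\theta-\theta'|<N_j$, and let $i\in I$ be largest with $|\theta-\theta'|<N_i$. By (a), (b) and (3),
$$\mathbf E_Q\Big(\frac{dQ_\theta}{dQ}\frac{dQ_{\theta'}}{dQ}\Big)\le\Big(1+\frac1d\sum_{i'\in I,\ i'\le i}\frac{\lambda_{i'}}{1600}\Big)^m\le\exp\Big(\frac{2^{i+1}}{1600}\Big)\le2^{b_i/2}.$$

Divide $\{0,\dots,N-1\}$ into $2^{b_j}$ intervals $V$ of length $N_j$. Let $Q_V$ be the average of $Q_\theta$ over $\theta\in V$. Two independent uniform points of $V$ are at distance less than $N_i$ with probability at most $2\cdot2^{b_j-b_i}$. Hence
$$\mathbf E_Q\Big(\frac{dQ_V}{dQ}\Big)^2\le\sum_{i\in I,\ i\ge j}2\cdot2^{b_j-b_i/2}\le7\cdot2^{b_j/2}.$$

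Let $E_V$ be the event that $\hat\theta^s$ lies in $V$ or in an adjacent interval. Then $\sum_VQ(E_V)\le3$. Two applications of Cauchy–Schwarz give
$$\mathbf{Pr}(|\hat\theta^s-\theta^s|<N_j)\le2^{-b_j}\sum_VQ_V(E_V)\le2^{-b_j}\sum_V\sqrt{7\cdot2^{b_j/2}Q(E_V)}\le\sqrt{21}\,2^{-b_j/4}.$$
Independent randomness used by the learner does not affect this calculation.

Since $b_j\ge2^{j-1}$, we obtain $\mathbf EZ\le CM/\sqrt t$. If $C_0$ is large enough, then (3) gives $\mathbf EZ\le G/4$. So the excess error is at least $G/2$ with probability at least $1/2$. This holds on average over $\theta^1,\dots,\theta^d$, and hence for some fixed choice of them. □

Proof of the lower bound in Theorem 1. If $\Gamma(t)<C_0M$, Lemma 3 gives the result. Otherwise take the larger of the bounds from Lemmas 3 and 5.

To obtain a single hypothesis space, fix $d$ and list the countably many finite monotone families used, placing them on disjoint domains. Extend each function to the other domains by letting it agree with the last member of every earlier family and the first member of every later family. The concatenation is a monotone family, and its restriction to each domain is the original family. Its $d$-th power serves for all $m$ and $\delta$. □

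## 5 Some applications

### 5.1 Which losses can be factored out

When $k=1$, let $\mathcal O(\eta)$ be the supremum, over $y$, of the number of pairs $a_1<a_1'\le a_2<a_2'\le\cdots$ in $A$ with $|l(y,a_i)-l(y,a_i')|>\eta$ for all $i$.

**Corollary 1** *For a bounded loss the following are equivalent.*

1. *The basic learning problem is solvable for every $\mathcal H$ of finite dimension.*
2. *It is solvable for every $\mathcal H$ of dimension one.*
3. *$e_n^*\to0$.*

*When $k=1$, they hold if and only if $\mathcal O(\eta)<\infty$ for every $\eta>0$.*

Proof. If $e_n^*\to0$ then $\Gamma(t)/\sqrt t\to0$, and the upper bound applies. Conversely, by (2), the single space in Theorem 1 with $d=1$ forces excess error $ce_m^*$ at every sample size $m\ge3$.

Let $k=1$. If $\mathcal O(\eta)=\infty$, then $e_n^*\ge\eta/3$ for all $n$ by Lemma 1. For the converse, scan the support of $\mu(\cdot\mid y)$ from left to right, starting a new interval whenever the loss would otherwise vary by more than $\eta$. Each new interval yields one more pair. Hence $\mathcal O(\eta)<2^{n-1}$ implies $e_n^*\le\eta$. □

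Write $\Gamma(\infty)=\sup_t\Gamma(t)$.

**Corollary 2** *If $\Gamma(\infty)<\infty$, then for $\delta\le1/16$ and all $\epsilon$ below a threshold depending only on $l$, the worst-case sample complexity over $\dim(\mathcal H)\le d$ has order*
$$\frac{d\,\Gamma(\infty)^2+M^2\ln(1/\delta)}{\epsilon^2}.$$
*If $\Gamma(\infty)=\infty$, then the sample complexity $m(\epsilon,\delta)$ of some space of dimension one satisfies $\epsilon^2m(\epsilon,1/16)\to\infty$ as $\epsilon\to0$.*

Proof. In the first case choose $t_0$ with $\Gamma(t_0)\ge\Gamma(\infty)/2$. For small $\epsilon$, any $m$ of the stated order exceeds both $t_0d$ and $\ln(1/\delta)$. Now apply Theorem 1, noting that $\epsilon_L$ is nonincreasing in $m$. In the second case, success with $m\ge3$ examples requires $\epsilon^2m\ge c\,\Gamma(m)^2$. This forces $m\to\infty$, and hence $\epsilon^2m\to\infty$. □

For example, suppose $k=1$ and every $l(y,\cdot)$ has $p$-variation norm at most $V$, where $p\ge1$. Then $\mathcal O(\eta)<(V/\eta)^p$, so $e_n^*\le V2^{-(n-1)/p}$ and $\Gamma(\infty)\le CV\sqrt p$. This covers monotone losses and losses of bounded variation.

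### 5.2 Worst-case entropy does not determine the sample size

**Theorem 2** *For every bounded loss,*
$$\frac14\Big(\sum_{n\le t}(e_n^*)^2\Big)^{1/2}\le\Gamma(t)\le\sum_{n\le t}\frac{e_n^*}{\sqrt n}.$$
*For each $0\le p<1$ there are two losses $l_1,l_2$ on $A=[0,1)$, both with $e_n^*\asymp n^{-1/2}(\log2n)^{-p}$, such that $l_1$ attains the left bound and $l_2$ the right bound, up to absolute constants.*

Proof. The right inequality is immediate. For the left one, put $S=\sum_{j=0}^J2^j(e^*_{2^j})^2$, which is at least $\sum_{n\le t}(e_n^*)^2$. Choose $\mu_j$ with $e_{2^j}(\mu_j)\ge e_{2^j}^*/2$, and let $\mu$ be their mixture with weights $\pi_j=2^j(e_{2^j}^*)^2/S$. Then $e_{2^j}(\mu)\ge\sqrt{\pi_j}\,e_{2^j}^*/2$, and (1) gives $\Gamma(t)\ge\sqrt S/4$.

For $j\ge1$ let $\alpha_j=2^{-j/2}j^{-p}$, and let $\beta_j(a)$ be the binary digit of $a$ in position $2^j$. Define
$$l_1(j,a)=\alpha_j\beta_j(a),\qquad l_2(a)=\sum_{j\ge1}\alpha_j\beta_j(a),$$
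where $Y=\{1,2,\dots\}$ for $l_1$ and $Y$ is a single point for $l_2$.

A $2^{2^i-1}$-step function can reproduce all the digits $\beta_j$ with $j<i$. So both losses are approximated uniformly to within $C\alpha_{i+1}$, and $e_{2^i}^*\le C\alpha_{i+1}$.

Conversely, let the first $2^{J+1}$ digits of $a$ be independent fair bits and the others zero. Let $i\le J$ and $j=i+1$, and for $l_1$ take the outcome $j$. A $2^{2^i-1}$-step function is constant on at least half of the $2^{2^j-1}$ equal dyadic intervals. On each of these the loss has variance at least $\alpha_j^2/4$. Hence $e_{2^i}(\mu)\ge\alpha_{i+1}/3$. This gives the order of $e_n^*$ for both losses.

For $l_2$ the same $\mu$ serves for all $i\le J$, so
$$\Gamma_{l_2}(t)\asymp\sum_{j=1}^{J+1}j^{-p}.$$

For $l_1$, take any $\mu$ and let $\pi_j$ be the probability of outcome $j$. Then $e_{2^i}(\mu)\le\sum_{j\ge\max(i,1)}\alpha_j\sqrt{\pi_j}$. By Cauchy–Schwarz,
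$$\sum_{i=0}^J2^{i/2}e_{2^i}(\mu)\le4\sum_{j\ge1}2^{\min(j,J)/2}\alpha_j\sqrt{\pi_j}\le4\Big(\sum_{j=1}^{J+1}j^{-2p}\Big)^{1/2},$$
which matches the left bound. □

Take $p=3/4$ and $\delta=1/16$. By Theorem 1, the worst-case sample complexities of $l_1$ and $l_2$ for small $\epsilon$ have orders
$$\frac d{\epsilon^2}\qquad\text{and}\qquad\frac d{\epsilon^2}\sqrt{\log\frac1\epsilon}.$$
In particular $l_1$ can be factored out, although its $q$-variation is unbounded for every finite $q$.

Yet the two losses have the same worst-case metric entropy. Precisely, maximize the logarithm of the empirical $L^1$ or $L^2$ covering number of $l_{\mathcal H}$ at radius $\epsilon$ over all samples and all $\mathcal H$ of dimension one. For both losses the result has order $\epsilon^{-2}\log^{-2p}(1/\epsilon)$ as $\epsilon\to0$.

The upper bound here follows from the uniform approximations above and Lemma 2. For the lower bound, put $N=2^{2^j-1}$ and consider the monotone family
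$$h_\theta(x)=(2\theta+x_\theta)2^{-2^j},\qquad0\le\theta<N,$$
with $x=(x_0,\dots,x_{N-1})$ uniform on $\{0,1\}^N$, and with outcome $j$ in the case of $l_1$. Under either loss, the loss of $h_\theta$ is a constant plus $\alpha_jx_\theta$. These $N$ functions are at pairwise $L^1$ distance at least $\alpha_j/2$.

Gaps of this kind are known for ellipsoids and for general function classes [2, 15]. Here the gap persists after maximizing over all hypothesis spaces of a given dimension.

### 5.3 Several outputs

Consider the parametrization of class probabilities used for the logistic loss in [7, section 1.1.3]. Let $Y=\{1,\dots,k+1\}$ and $a_{k+1}=0$, and let
$$l(y,a)=1-\frac{e^{a_y}}{\sum_{i=1}^{k+1}e^{a_i}},$$
normalized as in section 1.5. This loss is bounded, Lipschitz, and strictly monotone in each coordinate separately. For $k=1$, Haussler's theorem applies on all of $\Re$.

**Corollary 3** *Fix $k\ge2$ and let $A=[-B,B]^k$ with $B\ge2$. For $\delta\le1/16$ and $\epsilon$ below a threshold depending only on $k$, the worst-case sample complexity over $\dim(\mathcal H)\le d$ has order*
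$$\frac{d\log B+\ln(1/\delta)}{\epsilon^2}.$$
*For $A=\Re^k$, the basic learning problem is unsolvable for some space of dimension one.*

Proof. We have $c\le M\le1$. The Lipschitz property gives $e_n^*\le\min\{1,CB2^{-n}\}$, so $\Gamma(\infty)\le C\sqrt{\log B}$.

For the lower bound, take $y=1$ and the pairs $(2i,2i,0,\dots,0)$, $(2i+1,2i,0,\dots,0)$ for $0\le i\le(B-1)/2$. These form a monotone sequence with at least $B/4$ pairs. Across each pair the probability of class 1 changes from $1/(1+D)$ to $e/(e+D)$, where $1\le D\le k$, and so by at least $c$. Lemma 1 and (2) give $\Gamma(t)\ge c\sqrt{\log B}$ for $t\ge\log B$. For small $\epsilon$, any $m$ of the stated order exceeds $d\log B$ and $\ln(1/\delta)$, so Theorem 1 gives the result.

When $A=\Re^k$, the same pairs give $e_n^*\ge c$ for all $n$, and Corollary 1 applies. □

## 6 Conclusion

For bounded losses, a fixed number of outputs, and learners that choose from $\mathcal H$, the function $\Gamma$ determines up to constants the best sample size bound that can be stated in terms of the pseudo dimension of $\mathcal H$.

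Two refinements remain open. First, our constants depend on $k$, and the appendix loses a factor exponential in $k$. Second, we have treated only the additive regret. For Haussler's relative metric $d_\nu$, the inequalities $|r-s|/(\nu+2M)\le d_\nu(r,s)\le|r-s|/\nu$ transfer our bounds for the normalized loss with a gap of $1+2M/\nu$. We have not closed this gap for small $\nu$.

## 7 Appendix: proof of Lemma 4

Choose $\mu$ with $\sum_{n\le t}e_n(\mu)/\sqrt n\ge\Gamma(t)/2$, and let $(y,a)$ have law $\mu$.

### 7.1 Passing to quantiles

For each $y$ and each coordinate $i$, divide $[0,1)$ into consecutive half-open intervals, one for each value of $a_i$ in increasing order. Give each interval length equal to the conditional probability of its value. Given $(y,a)$, draw $U_i$ uniformly from the interval of $a_i$, independently for each $i$. Given $y$, each $U_i$ is then uniform on $[0,1)$, and $a_i=F_i(U_i)$ for a nondecreasing function $F_i$.

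Let $R=2^{k+2}$, $K_j=4^{R^j}$ and $J'=\lfloor\log_Rt\rfloor+1$. The only *box* of level $0$ is $[0,1)^k$. For $j\ge1$, the boxes of level $j$ are its $K_j^k$ dyadic subcubes of side $1/K_j$. Let $B_j$ be the box of level $j$ containing $U$, and put
$$V_j(y,B_j)=\mathbf{Var}(l(y,a)\mid y,B_j),\qquad v_j^2=\mathbf EV_j .$$

We claim that $e_n(\mu)\le v_j$ for $n\ge4R^j$. For each $y$, divide axis $i$ into the single points $F_i(r/K_j)$, $1\le r<K_j$, and the gaps they leave. This uses fewer than $2K_j\le2^{n-1}$ intervals. If $a_i$ lies in a gap, the gap determines the $i$-th side of $B_j$. Otherwise the grid cell determines $a_i$.

So, given $y$ and the cell, $B_j$ is independent of $a$. The conditional mean of the loss given $y$ and the cell is therefore unchanged by conditioning also on $B_j$. Its mean squared error is thus at most $v_j^2$, as claimed. Summing over $n$ gives
$$\Gamma(t)/2\le4\sqrt R\,M+4\sum_{j=1}^{J'}R^{(j+1)/2}v_j.\tag{4}$$

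### 7.2 A random tree of boxes

A *direction* is a vector $s\in\{-1,1\}^k$ with $s_1=1$. A list of boxes of one level is a *chain of direction $s$* if their $i$-th sides strictly increase when $s_i=1$ and strictly decrease when $s_i=-1$.

Given $y$ and a box $B$ of level $j-1$ with positive conditional probability, put $b=K_{j-1}$ and $N=b^{2^{k-1}+1}$. Consider the following experiment.

1. Draw $N$ independent boxes from the law of $B_j$ given $y$ and $B_{j-1}=B$.
2. By a fixed rule, remove chains of exactly $b$ boxes, of any direction, for as long as possible.
3. Mark one of the $N$ boxes uniformly at random.

We bound the probability that the marked box lies in no removed chain. The Erdős–Szekeres theorem [3] implies that any sequence of $r^2$ distinct numbers has a monotone subsequence of length $r$. Suppose no two of the $N$ boxes have the same side in any coordinate. Sorting by the first coordinate and applying the theorem $k-1$ times, we see that any $b^{2^{k-1}}$ of them contain a chain of $b$ boxes. So a fraction less than $1/b$ is left over.

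Since each $U_i$ is uniform given $y$, two of the boxes share a side with probability at most $kN^2/(K_j\mathbf{Pr}(B\mid y))$. There are at most $b^k$ choices of $B$, and $K_j=b^R$. So the average of this bound over $B$ is at most
$$kN^2b^k/K_j=k\,b^{2^k+2+k-R}\le1/b .$$
Hence, when $(y,B)$ has the law of $(y,B_{j-1})$, the marked box lies in no removed chain with probability at most $2/b$.

Now fix a direction $s$. Draw $y$, and grow a tree of depth $J'$ from the root $[0,1)^k$, running the experiment independently at each node. If the marked box lies in a removed chain of direction $s$, call the node *active* and give it the boxes of that chain as children, in order. Otherwise its only child is the marked box. At each leaf $B$, independently draw a decision from the law of $a$ given $y$ and $B_{J'}=B$.

The leaf decisions, read in order, form a monotone sequence, since any two leaves separate at an active node. Assign all of $\{0,1\}^L$ to the root, and divide the interval of each node equally among its children. All branching numbers are powers of two, so this is possible for large $L$. We obtain a probe in which $\zeta$ consists of $y$, the tree and the leaf decisions. Write $r_n(s)$ for its numbers $r_n$, and $\mathbf E^s$ for expectation in this probe.

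A uniform $u$ descends the tree by choosing a uniform child at each node. Given its chain, the marked box is uniform in that chain. So the chosen child has the same law as the marked box, jointly with the event that the node is active. Two facts follow.

- For every $s$, the boxes on the path of $u$ have the law of $B_0,\dots,B_{J'}$ given $y$.
- Given $y$ and the tree down to level $j$, a uniform descent from a node $B$ of level $j$ ends at a decision with the law of $a$ given $y$ and $B_j=B$.

Let $A_j$ be the event that the node of level $j-1$ on the path of $u$ is active, and evaluate $V_j$ at the node of level $j$. Each removed chain has exactly one direction, and $V_j\le M^2$. Therefore
$$v_j^2\le\sum_s\mathbf E^s(V_j\mathbf 1_{A_j})+2M^2/b.\tag{5}$$

### 7.3 Bounding the numbers $r_n$ from below

Fix $j$ and let $n=R^{j-1}$, so that $2^n=\sqrt b$. Group the children of each active node of level $j-1$ into $b/2$ consecutive pairs. On $A_j$, let $u'$ be a fresh uniform point of the child paired with the one containing $u$. Given $A_j$, the pair $(\zeta,u')$ has the same law as $(\zeta,u)$.

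Condition on $y$, on the tree down to level $j$, and on these two children. The values $g(\zeta,u)$ and $g(\zeta,u')$ are then independent, and the first has variance $V_j$. Hence
$$\mathbf E^s(V_j\mathbf 1_{A_j})\le\mathbf E^s\big((g(\zeta,u)-g(\zeta,u'))^2\mathbf 1_{A_j}\big).$$

For each $\zeta$, the function $\mathbf E_ng$ is constant on each of $\sqrt b$ intervals. It is therefore constant on all but a fraction $2/\sqrt b$ of the pairs at any active node. On a pair where it is constant, the squared difference above is at most twice the sum of the values of $(g-\mathbf E_ng)^2$ at $u$ and $u'$. Thus
$$\mathbf E^s(V_j\mathbf 1_{A_j})\le4r_n(s)^2+2M^2/\sqrt b .$$

With (5), this gives $v_j\le2\sum_sr_n(s)+CM2^{-n/2}$. Substituting in (4),
$$\Gamma(t)/2\le CM+8R\sum_s\sum_{j=1}^{J'}R^{(j-1)/2}\,r_{R^{j-1}}(s).$$
The numbers $R^{j-1}$ are distinct powers of two not exceeding $t$. So the probe for the best of the $2^{k-1}$ directions satisfies the lemma. □
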